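# A Derivative-Free Method for Constrained Sums of Monotone Maps That Evaluates Each Summand at Its Own Rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider convex constrained equations whose map is a sum of Lipschitz monotone elements, each composed with a known matrix and available for separate evaluation. A deterministic method is given that evaluates every element $O(\chi)$ times, up to one logarithm of the total dimension and the relative accuracy. Here $\chi$ is the smaller of that element's own dimension and own condition number, and the condition number is replaced by its square root when the element is a gradient. These bounds hold for all elements in the same run, so the costs of cutting-plane, extragradient and accelerated gradient methods add instead of multiplying. As a consequence, a smooth strongly convex function with condition number $\kappa$ can be minimized over a convex body in $\mathbb R^n$ with $\tilde O(\sqrt\kappa)$ gradients and $\tilde O(n)$ separation queries in total. An application to image restoration is included. The constants of the elements are assumed known. Only evaluations are counted, and auxiliary convex problems with known data are solved exactly.

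**INDEX TERMS** Nonlinear equations, convex constraints, derivative-free method, partial separability, evaluation complexity, image restoration.

## I. INTRODUCTION

Given a nonempty closed convex set $\Omega\subseteq\mathbb R^n$ and a map $\varphi:\mathbb R^n\to\mathbb R^n$, we seek $v$ with

$$\varphi(v)=0,\qquad v\in\Omega. \tag{1}$$

Ibrahim, Kumam and Kumam [1] treat (1) by combining three-term conjugate gradient directions with the hyperplane projection of Solodov and Svaiter [2]. They prove global convergence and judge efficiency by, among other measures, the number of function evaluations. The model for such methods is linear conjugate gradients, whose cost is governed by the smaller of the dimension and the square root of the condition number. In a large system, both can be large.

The systems in [1], however, are assembled from easy pieces. The test problems are diagonal or tridiagonal, and the restoration problem adds one large smooth term to many scalar terms. This suggests the partially separable form [3]

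$$\varphi(v)=\sum_{i=1}^m U_i^T\varphi_i(U_iv), \tag{2}$$

where the matrices $U_i\in\mathbb R^{k_i\times n}$ are known and the *elements* $\varphi_i:\mathbb R^{k_i}\to\mathbb R^{k_i}$ are black boxes. We ask whether coupling forces an element to be evaluated more often than it would be on its own.

One line of work exploits dimension. Cutting-plane methods need $\tilde O(n)$ evaluations of the whole map [4], [5]; see [6] for Minty inclusions. For convex minimization, Dong *et al.* [7] reduced the total number of element evaluations to $\tilde O(k)$, where $k=\sum_i k_i$. They offer $\tilde O(k_i)$ evaluations per element as an intuition, but their theorem bounds the sum. Ghadiri *et al.* [8] bound a weighted sum with prescribed weights. These results charge a large element its full dimension, however well conditioned it is.

A second line exploits conditioning. Sliding methods [9]–[12] evaluate different summands at different frequencies. They charge a small element a power of its condition number or of $1/\varepsilon$, however few variables it has. Placing one kind of method inside the other multiplies the two costs for the inner oracle. For combinations of this kind in min-max problems, under a different oracle, see [13], [14].

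We show that every element can have its own rate. Suppose that each $\varphi_i$ is Lipschitz and monotone, with known condition number $\kappa_i\in[1,\infty]$, and that (1) has a solution in a known ball. Theorem 3.4 finds $v\in\Omega$ with $\|\varphi(v)\|\le\varepsilon$ while evaluating each $\varphi_i$ at most

$$C\chi_i\log\frac{2kG}{\varepsilon}\ \text{ times},\qquad \chi_i=\begin{cases}\min\{k_i,\sqrt{\kappa_i}\}&\text{if }\varphi_i\text{ is a gradient},\\ \min\{k_i,\kappa_i\}&\text{otherwise}.\end{cases} \tag{3}$$

Here $G$ bounds the size of the data, and $C$ always denotes an absolute constant. The other elements enter (3) only through the logarithm. To our knowledge this is new even for minimizing the sum of one large smooth convex function and one small convex function. The cost model is that of oracle complexity: unlike the method of [1], ours has expensive iterations, and its hypotheses concern each element rather than $\varphi$ alone.

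Several ingredients are borrowed. The cuts are Fitzpatrick's inequalities [15], and separators built element by element appear in projective splitting [16]. Inscribed ellipsoids come from [17]. The models of large elements are steps of Tseng [18] and Nesterov [19], read as dissipation inequalities [20]. Choosing a point by minimizing a worst-case potential is familiar from online learning [21]. The new device is a potential that pays, at each cut, for a geometric increase in the weight of the element that was cut. It never has to be restarted when the other elements change.

Section II describes the algorithm and Section III proves the bounds. Section IV specializes them to sparse systems and to separation oracles. Section V treats image restoration.

## II. ALGORITHM

The algorithm is designed for an auxiliary problem. Let $X\subset\mathbb R^n$ be a known compact convex set, and let $h$ be a known continuous $\mu$-strongly convex function on $X$, with $\mu>0$. We want to approximate a point $v^*\in X$ such that

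$$\Big(\sum_iU_i^Ty_i^*\Big)^T(w-v^*)+h(w)-h(v^*)\ge0\qquad\forall w\in X, \tag{4}$$

where $y_i^*$ is a value of element $i$ at $x_i^*=U_iv^*$. Each element is declared to be of one of four kinds. The exact hypotheses are in Assumption 1.

| Kind | Information returned at $u$ | $\chi_i$ |
|---|---|---|
| small | $\varphi_i(u)$ | $k_i$ |
| constraint | either "$u\in C_i$", or a closed halfspace containing the convex set $C_i$ but not $u$ | $k_i$ |
| Lipschitz | $\varphi_i(u)$ | $L_i/\mu_i$ |
| gradient | $\varphi_i(u)=\nabla f_i(u)$ | $\sqrt{L_i/\mu_i}$ |

Let $S$ index the elements of the first two kinds, and call the others *large*. Put $D=\sum_i\chi_i$, so that $D\ge m$.

**Large elements.** A large element is represented by an affine model $M_i$, which is determined by a state that starts at zero. Given a point $x$, the state is updated as follows.

For a Lipschitz element, the state is a vector $c$, we put $\theta_i=\mu_i/(2L_i)$, and

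$$M_i(x)=\varphi_i(c)+2L_i(x-c),\qquad c^+=x+\frac{\varphi_i(c)-\varphi_i(x)}{2L_i}. \tag{5}$$

For a gradient element, the state is a pair $(b,c)$, we put $\theta_i=\sqrt{\mu_i/L_i}$ and $u=(b+\theta_ic)/(1+\theta_i)$, and

$$M_i(x)=\varphi_i(u)+\mu_i(x-u)+\frac{\mu_i}{\theta_i}(x-c),\qquad b^+=\frac{b+\theta_ix}{1+\theta_i},\qquad c^+=x. \tag{6}$$

The algorithm will produce points $w_t$ and step sizes $\alpha_t$. Each large element divides the iterations into its own *epochs* $l=0,1,\dots$. During epoch $l$ its model is frozen, and the epoch ends when the step sizes in it sum to its *length* $(1+\theta_i)^l$. The state is then updated, with $x$ equal to the $\alpha_t$-weighted mean of the points $U_iw_t$ of that epoch.

**Elements in $S$.** Such an element keeps a compact convex set $K_i$ of triples $(x,y,\tau)\in\mathbb R^{p_i}$, where $p_i=2k_i+1$. The set localizes $z_i^*=(x_i^*,y_i^*,y_i^{*T}x_i^*)$. After an evaluation $g=\varphi_i(u)$, we intersect $K_i$ with

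$$\tau-y^Tu+g^T(u-x)\ge0. \tag{7}$$

For a constraint element we use (7) with $g=0$ if $u\in C_i$. Otherwise we require $x$ to lie in the returned halfspace. In every case the cut removes all triples with $x=u$ and $\tau<y^Tx$.

Let $B$ be the closed unit ball. For a compact convex set $K\subset\mathbb R^p$ and $z\in K$, define

$$\rho_K(z)=\max\{(\det E)^{1/p}:E=E^T\succeq0,\ z+EB\subseteq K\},\qquad\psi_K(z)=\sqrt{\rho_K(z)}.$$

The admissible pairs $(z,E)$ form a compact convex set, and $\det^{1/p}$ is concave. Hence $\rho_K$ and $\psi_K$ are concave and upper semicontinuous.

**Coupling.** Write $\zeta=(v,(y_i,\tau_i)_{i\in S})$ and $z_i(\zeta)=(U_iv,y_i,\tau_i)$. With weights $\omega_i>0$, put

$$Z=\{\zeta:v\in X,\ z_i(\zeta)\in K_i\ \forall i\in S\},\qquad\Psi(\zeta)=\sum_{i\in S}\omega_i\,\psi_{K_i}(z_i(\zeta)).$$

Using the models in force at iteration $t$, define

$$\Gamma_t(w,\zeta)=\sum_{i\in S}(y_i^TU_iw-\tau_i)+\sum_{i\notin S}M_i(U_iw)^TU_i(w-v)+h(w)-h(v).$$

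This function is continuous, convex in $w$ and concave in $\zeta$. Moreover,

$$\Gamma_t(v,\zeta)=\sum_{i\in S}(y_i^TU_iv-\tau_i). \tag{8}$$

Finally, let $\Lambda_t=2m+t/(t+1)$.

**Algorithm 1:**

**Input.** A number $W>0$. Set $K_i=3B$ and $\omega_i=1$ for $i\in S$. Open epoch $0$ of every large element. Set $Q\equiv0$ and $t=0$.

**Step 1.** Let $\bar\alpha$ be the smallest of $W-\sum_{s<t}\alpha_s$ and the unused lengths of the current epochs. For $\alpha\ge0$ define

$$V(\alpha)=\min_{w\in X}\max_{\zeta\in Z}\{\Psi(\zeta)+Q(\zeta)+\alpha\Gamma_t(w,\zeta)\}. \tag{9}$$

**Step 2.** If $V(\bar\alpha)\le\Lambda_{t+1}$, set $\alpha_t=\bar\alpha$. Otherwise choose $\alpha_t\in(0,\bar\alpha)$ with $V(\alpha_t)=\Lambda_{t+1}$, and call the step *short*.

**Step 3.** Take a saddle point $(w_t,\zeta_t)$ of (9) for $\alpha=\alpha_t$. Replace $Q$ by $Q+\alpha_t\Gamma_t(w_t,\cdot)$.

**Step 4.** If the step is short, choose $i\in S$ such that $\tau_i<y_i^TU_iv$ at $\zeta_t$. Evaluate element $i$ at $u=U_iv$, cut $K_i$, and multiply $\omega_i$ by $1+1/(150p_i)$.

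**Step 5.** If $\sum_{s\le t}\alpha_s=W$, stop and return $\bar v=W^{-1}\sum_{s\le t}\alpha_sw_s$.

**Step 6.** Update every large element whose epoch has ended, and open its next epoch. Set $t:=t+1$ and go to Step 1.

The following inequality pays for the increase of weight in Step 4.

**Lemma 2.1:** Let $K'\subseteq K\subset\mathbb R^p$ be compact convex sets, $z_0\in K\setminus K'$ and $z_1\in K'$. Then

$$2\psi_K\Big(\frac{z_0+z_1}2\Big)\ge\psi_K(z_0)+\Big(1+\frac1{150p}\Big)\psi_{K'}(z_1).$$

*Proof:* If $\psi_{K'}(z_1)=0$, this follows from concavity. Otherwise, note that an invertible affine map multiplies all three values by the same constant. We may therefore assume that $z_1=-z_0=a$ and that the ellipsoid attaining $\rho_{K'}(z_1)$ is $a+B$. Since $z_0\notin K'$, we have $\|a\|\ge1/2$. Let $-a+EB$ attain $\rho_K(z_0)$, and write

$$\rho=\rho_K(0),\qquad\beta=\psi_K(z_0)=(\det E)^{1/(2p)}.$$

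For $\xi\in\mathbb R^p$ put $s=(\|\xi\|+\|E\xi\|)/2$ and $d=(\|\xi\|-\|E\xi\|)/2$. The support function $\sigma$ of $K$ satisfies

$$\sigma(\xi)\ge\max\{a^T\xi+\|\xi\|,\ -a^T\xi+\|E\xi\|\}=s+|a^T\xi+d|.$$

Since $s^2=\|\xi\|\|E\xi\|+d^2$, it follows that

$$\sigma(\xi)^2\ge\|\xi\|\|E\xi\|+d^2+(a^T\xi+d)^2\ge\xi^TE\xi+\tfrac12(a^T\xi)^2.$$

Thus $K$ contains $(E+\frac12aa^T)^{1/2}B$. By convexity it also contains $\frac12(I+E)B$. We claim that

$$\rho^{2p}\ge\tfrac{17}{16}\det E. \tag{10}$$

This is trivial if $E$ is singular. If $0\prec E\preceq2I$, the first ellipsoid gives

$$\rho^{2p}\ge(1+\tfrac12a^TE^{-1}a)\det E\ge\tfrac{17}{16}\det E.$$

If $E$ has an eigenvalue above $2$, the second ellipsoid gives (10), because $(1+\lambda)^2/4$ is at least $\lambda$ for all $\lambda$ and at least $9\lambda/8$ for $\lambda\ge2$.

From (10) we get $\rho\ge(1+\eta)\beta$ with $\eta=1/(34p)$. Concavity of $\rho_K$ gives $\rho\ge(\beta^2+1)/2$. Hence $\rho+\rho/(1+\eta)\ge(\beta+1)^2/2$, that is,

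$$4\rho\ge\Big(1+\frac1{68p+1}\Big)(\beta+1)^2\ge\Big(1+\frac1{150p}\Big)^2(\beta+1)^2.$$

Taking square roots proves the lemma. ∎

## III. CONVERGENCE ANALYSIS

**Assumption 1:** Positive numbers $R$, $G$ and $r\le R$ are known, and there exist $v^*\in X$ and vectors $y_i^*$ satisfying (4), such that the following hold.

**A1.** $0\in X\subseteq RB$, $\ h(0)-\min_Xh\le GR$, and $\|U_i\|\le1$ for all $i$.

**A2.** For a small element, $\|y_i^*\|\le G$, and for all $u\in RB$,
$$\|\varphi_i(u)\|\le G,\qquad(\varphi_i(u)-y_i^*)^T(u-x_i^*)\ge0.$$

**A3.** For a constraint element, $C_i$ is closed and convex and contains $rB$ and $x_i^*$. Also $\|y_i^*\|\le G$, and $y_i^{*T}(u-x_i^*)\le0$ for all $u\in C_i$. If there is no constraint element, we take $r=R$.

**A4.** A large element is $L_i$-Lipschitz on $\mathbb R^{k_i}$, with $y_i^*=\varphi_i(x_i^*)$, $\|\varphi_i(0)\|\le G$ and known constants $0<\mu_i\le L_i\le G/R$. A Lipschitz element satisfies
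$$(\varphi_i(u)-y_i^*)^T(u-x_i^*)\ge\mu_i\|u-x_i^*\|^2\qquad\forall u.$$
For a gradient element, $f_i$ is $\mu_i$-strongly convex.

For small and Lipschitz elements, monotonicity is thus needed only relative to the solution, in the spirit of the weakened hypothesis of [1].

Before running Algorithm 1, we divide positions by $R$, element values by $G$, and $h$ by $GR$. This preserves every $\chi_i$. In the two lemmas below and in the proof of Theorem 3.3 we therefore take $R=G=1$.

**Lemma 3.1:** For a large element $i$, after any number of iterations,

$$\sum_t\alpha_t\,(M_i(U_iw_t)-y_i^*)^T(U_iw_t-x_i^*)\ge-\chi_i, \tag{11}$$

where each term uses the model then in force. Moreover, $\|M_i(x)\|\le12$ whenever $\|x\|\le1$.

*Proof:* Drop the index $i$, so that $\varphi,\mu,L$ refer to this element, and put $q(x)=(M(x)-y^*)^T(x-x^*)$. We construct a nonnegative function $\mathcal E$ of the state, initially at most $\chi$, such that for every $x$

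$$q(x)\ge(1+\theta)\mathcal E^+-\mathcal E, \tag{12}$$

where $\mathcal E^+$ is its value after an update with $x$.

For a Lipschitz element take $\mathcal E=L\|c-x^*\|^2$, which is initially at most $1$. By (5), $M(x)=\varphi(x)+2L(c^+-c)$ and $\|x-c\|\ge2\|x-c^+\|$. Therefore

$$\begin{aligned}q(x)&\ge\mu\|x-x^*\|^2+L\big(\|c^+-x^*\|^2-\|c-x^*\|^2+\|x-c\|^2-\|x-c^+\|^2\big)\\&\ge\mu\|x-x^*\|^2+\mu\|x-c^+\|^2+\mathcal E^+-\mathcal E\\&\ge\tfrac\mu2\|c^+-x^*\|^2+\mathcal E^+-\mathcal E,\end{aligned}$$

which is (12).

For a gradient element let $F(x)=f(x)-f(x^*)-y^{*T}(x-x^*)\ge0$, and take

$$\mathcal E=\theta^{-1}\big(F(b)+\tfrac\mu2\|c-x^*\|^2\big).$$

Initially $\mathcal E\le L\|x^*\|^2/\theta\le\chi$. Put $g=\nabla F(u)=\varphi(u)-y^*$. Strong convexity gives $g^T(u-x^*)\ge F(u)+\frac\mu2\|u-x^*\|^2$. Expanding the other two terms of (6) as differences of squares, and discarding $\frac{\theta\mu}2\|x-u\|^2$, we obtain

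$$\theta q(x)\ge\theta\big(F(u)+g^T(x-u)\big)+\tfrac\mu2\big((1+\theta)\|x-x^*\|^2-\|c-x^*\|^2+\|x-c\|^2\big).$$

Next, $b^+-u=\theta(x-c)/(1+\theta)$ and $L\theta^2=\mu$. Convexity and smoothness therefore give

$$\begin{aligned}F(b)+\theta\big(F(u)+g^T(x-u)\big)&\ge(1+\theta)\big(F(u)+g^T(b^+-u)\big)\\&\ge(1+\theta)F(b^+)-\tfrac\mu2\|x-c\|^2.\end{aligned}$$

Adding the last two displays yields (12).

Let $\mathcal E_l$ be the value of $\mathcal E$ in epoch $l$. The function $q$ is convex. By Jensen's inequality and (12), a finished epoch $l$ contributes at least $(1+\theta)^{l+1}\mathcal E_{l+1}-(1+\theta)^l\mathcal E_l$ to the sum in (11). An unfinished epoch $l$ contributes at least $-(1+\theta)^l\mathcal E_l$. The total is at least $-\mathcal E_0\ge-\chi$.

Finally, every update uses a point of $B$. In (5), induction gives $\|c\|\le3$, so $\|M(x)\|\le4+8$. In (6), the points $b,c,u$ lie in $B$ and $\mu/\theta\le1$, so $\|M(x)\|\le6$. ∎

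Let $\zeta^*$ be the point with $v=v^*$ and $z_i(\zeta^*)=z_i^*$ for $i\in S$.

**Lemma 3.2:** Every step of Algorithm 1 can be carried out. After $t$ iterations, $\zeta^*\in Z$ and

$$\max_Z(\Psi+Q)\le\Lambda_t. \tag{13}$$

*Proof:* We have $\|z_i^*\|\le\sqrt3$. At $z_i^*$ the left side of (7) equals $(g-y_i^*)^T(u-x_i^*)$, which is nonnegative by A2 or A3. Every halfspace returned by a constraint element contains $x_i^*$. Hence $\zeta^*$ is never removed from $Z$.

For $t=0$, (13) holds because $\psi_{3B}\le\sqrt3$. Suppose it holds after $t$ iterations. The function $V$ is continuous, since $\Gamma_t$ is bounded on $X\times Z$, and $V(0)\le\Lambda_t<\Lambda_{t+1}$. So Step 2 is possible.

The function in (9) is convex and continuous in $w$, and concave and upper semicontinuous in $\zeta$. Both domains are compact and convex. A saddle point therefore exists by the minimax theorem [22]. After Step 3, $\zeta_t$ maximizes $\Psi+Q$ over $Z$, with value $V(\alpha_t)\le\Lambda_{t+1}$. This completes the induction unless the step is short.

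Suppose the step is short, and let $v$ be the first component of $\zeta_t$. Since $w_t$ is a minimizer against $\zeta_t$, comparison with $w=v$ gives

$$\Lambda_{t+1}=V(\alpha_t)\le\Lambda_t+\alpha_t\Gamma_t(v,\zeta_t).$$

So $\Gamma_t(v,\zeta_t)>0$, and by (8) the index $i$ of Step 4 exists. The cut removes $z_i(\zeta_t)$ from $K_i$.

Denote the objects after Step 4 by $Z'$ and $\Psi'$, and take any $\zeta\in Z'$. Apply Lemma 2.1 to element $i$, and concavity to all other terms. This gives

$$2\Lambda_{t+1}\ge2(\Psi+Q)\Big(\frac{\zeta_t+\zeta}2\Big)\ge(\Psi+Q)(\zeta_t)+(\Psi'+Q)(\zeta).$$

The first term on the right equals $\Lambda_{t+1}$. Hence $(\Psi'+Q)(\zeta)\le\Lambda_{t+1}$. ∎

**Theorem 3.3:** Let Assumption 1 hold and let $\delta>0$. Applied to the scaled problem with $W=8DGR/(\mu\delta^2)$, Algorithm 1 terminates. In the original units, its output satisfies $\bar v\in X$ and $\|\bar v-v^*\|\le\delta$. Every element $i$ is evaluated at most

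$$C\chi_i\log\Big(2D+\frac Rr+\frac{GR}{\mu\delta^2}\Big)\ \text{ times}. \tag{14}$$

*Proof:* The quantities $R/r$ and $GR/(\mu\delta^2)$ are unchanged by scaling, so let $R=G=1$.

*Large elements.* Each epoch uses at most two evaluations, and epoch $l+1$ is opened only if $(1+\theta_i)^l\le W$. Since $1/(2\chi_i)\le\theta_i\le1$, this gives (14).

*Elements in $S$.* Let $\zeta^\circ$ have $v=0$, and $y_i=0$, $\tau_i=2$ for all $i\in S$. At $(0,0,2)$ the left side of (7) is $2+g^Tu\ge1$, and its gradient has norm at most $\sqrt3$. Together with A3, this shows that $K_i$ always contains the ball of radius $r/2$ about $(0,0,2)$. Thus $\zeta^\circ\in Z$ and $\Psi(\zeta^\circ)\ge\omega_i\sqrt{r/2}$ for each $i\in S$.

By A1 and Lemma 3.1, $\Gamma_t(w,\zeta^\circ)\ge-13m$ for all $w\in X$. Hence $Q(\zeta^\circ)\ge-13mW$. If element $i$ has been evaluated $N_i$ times, (13) gives

$$\Big(1+\frac1{150p_i}\Big)^{N_i}\sqrt{r/2}\le2m+1+13mW.$$

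Since $p_i\le3k_i$ and $m\le D$, this gives (14).

*Termination and accuracy.* Every iteration except the last makes a cut or ends an epoch, so the algorithm terminates.

The left side of (4) is $\mu$-strongly convex in $w$ and is minimized over $X$ at $v^*$. It is therefore at least $\frac\mu2\|w-v^*\|^2$. Consequently

$$\Gamma_t(w_t,\zeta^*)\ge\frac\mu2\|w_t-v^*\|^2+\sum_{i\notin S}(M_i(U_iw_t)-y_i^*)^T(U_iw_t-x_i^*).$$

Multiply by $\alpha_t$ and sum. Using Jensen's inequality, (11), (13) and $\Psi\ge0$, we get

$$\frac{\mu W}2\|\bar v-v^*\|^2\le Q(\zeta^*)+D\le2m+1+D\le4D.$$

The choice of $W$ gives $\|\bar v-v^*\|\le\delta$. ∎

We now return to (1). The numbers $\nu_i$ below are optional regularization parameters for large elements that are merely monotone. Taking them all to be zero gives (3).

**Theorem 3.4:** Let $\varphi$ have the form (2) with $\|U_i\|\le1$, and let it be $L$-Lipschitz. Suppose that each $\varphi_i$ is $L_i$-Lipschitz and $\mu_i$-strongly monotone on $\mathbb R^{k_i}$, where $\mu_i=0$ is allowed. Suppose that (1) has a solution of norm at most $R$, and that $\Omega$ and these constants are known.

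Let $0<\varepsilon\le LR$ and $\nu=\varepsilon^2/(16LR^2)$. Choose any $\nu_i\in[0,\nu]$ with $\sum_i\nu_iU_i^TU_i\preceq\nu I$, and put

$$\kappa_i=\frac{L_i+\nu_i}{\mu_i+\nu_i},\qquad G=LR+\max_i\big(\|\varphi_i(0)\|+L_iR\big),$$

with $\kappa_i=\infty$ when the denominator vanishes. Then a deterministic algorithm finds $\hat v\in\Omega$ with $\|\varphi(\hat v)\|\le\varepsilon$, and the bound (3) holds for every $i$.

*Proof:* Let $v^\circ$ solve (1), with $\|v^\circ\|\le R$. Put $N=\nu I+\sum_i\nu_iU_i^TU_i$, so that $\nu I\preceq N\preceq2\nu I$. The map

$$v\mapsto\varphi(v)+Nv+L(v-P_\Omega[v]),$$

where $P_\Omega$ is the projection onto $\Omega$, is continuous and strongly monotone. It has a unique zero $v^*$. Let $d=\operatorname{dist}(v^*,\Omega)$.

Take the inner product of the equation for $v^*$ with $v^*-v^\circ$. Monotonicity of $\varphi$ and the projection inequality give

$$Ld^2\le v^{*T}N(v^\circ-v^*)\le\tfrac14v^{\circ T}Nv^\circ\le\tfrac12\nu R^2.$$

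Hence $Ld\le\varepsilon/\sqrt{32}$. The first inequality also gives $v^{*T}Nv^*\le v^{\circ T}Nv^\circ$, so $\|v^*\|\le\sqrt2R$.

Compute $G$ with one evaluation of each element. Apply Theorem 3.3 to the elements $\varphi_i+\nu_iI$, with

$$X=2RB,\qquad h(v)=\tfrac\nu2\|v\|^2+\tfrac L2\operatorname{dist}(v,\Omega)^2,\qquad\delta=\frac\varepsilon{4L}.$$

Declare each element to be of the kind that attains the minimum in (3). With $y_i^*=\varphi_i(x_i^*)+\nu_ix_i^*$ we have $\sum_iU_i^Ty_i^*+\nabla h(v^*)=0$, so (4) holds. Assumption 1 holds with $2R$ and $2G$ in place of $R$ and $G$. Since $D\le k$ and $4GR/(\nu\delta^2)\le1024(G/\varepsilon)^4$, the bound (14) yields (3).

Set $\hat v=P_\Omega[\bar v]$. Then $\|\hat v-v^*\|\le\delta+d$, and

$$\|\varphi(\hat v)\|\le\|Nv^*\|+Ld+L(\delta+d)\le\Big(\frac{\sqrt2}8+\frac2{\sqrt{32}}+\frac14\Big)\varepsilon<\varepsilon.\qquad∎$$

**Remark 3.5:** Uncoupled systems are a special case, so lower bounds for a single element apply to Theorem 3.3. For deterministic methods these are of order $k_i\log(1/\delta)$ for nonsmooth convex problems [4]. In sufficiently high dimension they are of order $\sqrt{\kappa_i}\log(1/\delta)$ for gradients [4] and $\kappa_i\log(1/\delta)$ for monotone maps [23]. Thus none of these three values of $\chi_i$ can be lowered in general. We do not claim that the argument of the logarithm is sharp.

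## IV. TEST PROBLEMS AND COMPARISON

We report no numerical experiments. Instead we work out the bounds for two classes of problems.

**Corollary 4.1:** Let $\varphi(v)=v-T(v)$, where the component $T_i$ depends on a known set $J_i$ of at most $s$ variables, and $i\in J_i$. Suppose that known numbers $a_{ij}\ge0$, $j\in J_i$, satisfy

$$|T_i(v)-T_i(w)|^2\le\sum_{j\in J_i}a_{ij}(v_j-w_j)^2,\qquad\sum_{i:\,j\in J_i}a_{ij}\le1.$$

Let (1) have a solution of norm at most $R$, and let $0<\varepsilon\le R$. Then a point of $\Omega$ with residual at most $\varepsilon$ can be found with at most $Cs\log\big(2n(R+\|T(0)\|_\infty)/\varepsilon\big)$ evaluations of each component $T_i$.

*Proof:* Increase the numbers $a_{jj}$ until every column sum equals one. Let $e_j$ be the coordinate vectors. On the variables $J_i$ define the element

$$\big(\tfrac12v_i-T_i(v)\big)e_i+\tfrac12\sum_{j\in J_i}a_{ij}v_je_j.$$

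These elements sum to $\varphi$. They and $\varphi$ are $2$-Lipschitz. They are monotone because increments satisfy

$$\Delta T_i\,\Delta v_i\le\tfrac12(\Delta v_i)^2+\tfrac12\sum_{j\in J_i}a_{ij}(\Delta v_j)^2.$$

Now apply Theorem 3.4. ∎

The tridiagonal exponential problem of [1] is of this form for $n\ge8$. So is $T_i(v)=\sigma_i((v_{i-1}+v_{i+1})/2)$, with $v_0=v_{n+1}=0$ and unknown $1$-Lipschitz functions $\sigma_i$. The second system can have condition number of order $n^2$, yet each component is evaluated only logarithmically often.

Methods such as that of [1] project onto $\Omega$ at every iteration. Suppose now that $\Omega$ is available only through a separation oracle. Then the whole run needs, up to the logarithm, as many queries as one projection computed by cutting planes.

**Corollary 4.2:** Let $\varphi$ be $\mu_0$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$, with $\kappa=L/\mu_0<\infty$. Let $rB\subseteq\Omega\subseteq RB$, with all these constants known. Let $v^*\in\Omega$ satisfy $\varphi(v^*)^T(w-v^*)\ge0$ for all $w\in\Omega$. For $0<\delta\le R$ put

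$$G=\|\varphi(0)\|+LR,\qquad\ell=\log\frac{2nGR}{\mu_0r\delta}.$$

A point of $\Omega$ within distance $\delta$ of $v^*$ can be found with $Cn\ell$ separation queries and $C\kappa\ell$ evaluations of $\varphi$. If $\varphi$ is a gradient, $C\sqrt\kappa\,\ell$ evaluations suffice.

*Proof:* Apply Theorem 3.3 with $X=RB$, $h=\frac{\mu_0}4\|\cdot\|^2$ and $U_1=U_2=I$. The first element is $\varphi-\frac{\mu_0}2I$, which is $L$-Lipschitz and $\frac{\mu_0}2$-strongly monotone. The second is the constraint $\Omega$, with $y_2^*=-\varphi(v^*)$. Then $y_1^*+y_2^*+\nabla h(v^*)=0$, and Assumption 1 holds.

Use the accuracy $\delta'=\delta r/(2R)$ and return $r\bar v/(r+\delta')$. This point is a convex combination of $v^*$ and $r(\bar v-v^*)/\delta'\in rB$, so it lies in $\Omega$. Its distance from $v^*$ is at most $\delta'+\delta'R/r\le\delta$. ∎

**TABLE 1.** Oracle counts in the gradient case of Corollary 4.2, with logarithms omitted.

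| Method | Gradients | Separation queries |
|---|---|---|
| Accelerated gradient, projecting by cutting planes | $\sqrt\kappa$ | $n\sqrt\kappa$ |
| Cutting planes on the whole problem | $n$ | $n$ |
| Algorithm 1 | $\sqrt\kappa$ | $n$ |

## V. APPLICATION TO IMAGE RESTORATION PROBLEMS

Let $A$ be a blur operator, $b$ an observed image, and $\Omega\subseteq RB$ a known compact convex set containing $0$, such as a box of pixel values. Consider

$$\min_{v\in\Omega}f(v),\qquad f(v)=\tfrac12\|Av-b\|^2+\sum_{i=1}^mf_i(U_iv), \tag{15}$$

where $U_i$ extracts a patch of $k_i$ pixels and $f_i$ is convex. The $\ell_1$ model in [1] has $k_i=1$ and an explicit proximal map. The result below is of interest when the patch penalties are black boxes that return only subgradients.

**Corollary 5.1:** Suppose that each $f_i$ is $G$-Lipschitz, that $\|A\|(\|A\|R+\|b\|)\le G$, and that $G$ and $\|A\|$ are known. Let $0<\varepsilon\le GR$ and $\ell=\log(2kGR/\varepsilon)$, where $k=\sum_{i=1}^mk_i$. An $\varepsilon$-minimizer of (15) can be found with at most $Ck_i\ell$ subgradients of each $f_i$ and at most

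$$C\big(1+\|A\|R/\sqrt\varepsilon\,\big)\,\ell$$

products with $A$ and $A^T$.

*Proof:* Put $\nu=\varepsilon/(2R^2)$, and let $v^*$ minimize $f+\nu\|\cdot\|^2$ over $\Omega$. Then $f(v^*)\le\min_\Omega f+\varepsilon/2$.

Take $X=\Omega$ and $h=\frac\nu2\|\cdot\|^2$. Use one gradient element $v\mapsto A^T(Av-b)+\nu v$, whose condition number is at most $1+\|A\|^2/\nu$. Treat the subgradient oracles as small elements. The optimality condition at $v^*$ supplies $y_i^*\in\partial f_i(U_iv^*)$ satisfying (4), and Assumption 1 holds with $2G$ in place of $G$.

The function $f$ is $(m+1)G$-Lipschitz on $\Omega$. Theorem 3.3 with $\delta=\varepsilon/(2(m+1)G)$ therefore gives the result. ∎

Gradient sliding [9] uses the same number of products without the factor $\ell$, but its bound for the subgradients of each patch is of order $\varepsilon^{-2}$. An accelerated proximal gradient method that calls [7] for every proximal step has a bound of order $k\varepsilon^{-1/2}$ subgradients in total, up to logarithms. Here the count for each patch is logarithmic in $1/\varepsilon$.

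## CONCLUSION

For sums of monotone elements with known coupling and known constants, each element can be evaluated at the rate set by its own dimension or condition number, up to one logarithm. One potential handles small elements, separation oracles, Lipschitz maps and gradients in the same run.

The theorems count separate evaluations of elements. They do not give a logarithmic bound on evaluations of the assembled map $\varphi$, and they do not bound the arithmetic needed for (9). It remains open whether the same counts can be reached with iterations as cheap as those of conjugate gradient projection methods.
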